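\documentstyle[12pt]{article}
\newcommand{\be}{\begin{eqnarray}}
\newcommand{\ee}{\end{eqnarray}}
\newcommand{\tr}{{\rm tr}\,}
\newcommand{\re}{{\rm Re}\,}
\newcommand{\del}{\partial}
\newcommand{\B}{{\cal B}}

\begin{document}

\centerline{\large\bf Itzykson-Zuber integrals for every Dyson index, and finite}
\centerline{\large\bf volume partition functions with three chemical potentials}
\vskip 1cm
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\centerline{\bf Abstract}
Jackson, \c Sener and Verbaarschot evaluated the Itzykson-Zuber integral for
complex $(N+\nu)\times N$ matrices and deduced the finite volume QCD partition
function for unequal masses. We extend both results. For every Dyson index
$\beta>0$ and every real $\nu>-1$, the integral becomes a Bessel function of
type $B_N$. We write it as an explicit $N(N-1)$-fold integral whose integrand
is positive and is built from powers and ordinary Bessel functions. Real and
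quaternion matrices are special cases. For complex matrices, we show that the
integral remains a single determinant when an arbitrary continuous weight is
attached to the singular values of each of $N$ nested corners. This yields the
partition function for any number of flavors, any masses and any topological
charge, when the chemical potentials take three different values. It is an
$n$-fold integral of a determinant, where $n$ is the size of the smallest of
the three groups of flavors.

\vfill
\eject

\section{Introduction}

In a box which is large on the hadronic scale but small compared with the
Compton wavelength of the pions, the QCD partition function reduces to an
integral over one unitary matrix \cite{LS}. For $N$ flavors and topological
charge $\nu$ it reads
\be
Z_\nu(x,\mu)=\int_{U(N)}dU\,(\det U)^\nu
\exp\Big(\re\sum_j x_jU_{jj}+\frac12\sum_{i,j}(\mu_i-\mu_j)^2|U_{ij}|^2\Big).
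\label{Z}
\ee
Here $x_j=m_jV\Sigma$ is a rescaled quark mass, and $\mu_j$ is the chemical
potential of flavor $j$ multiplied by $F_\pi\sqrt{V/2}$ \cite{SV,AFV,Ake}.
Haar measures have total mass one. The substitution $U\to\bar U$ reverses the
sign of $\nu$, so we take $\nu\ge0$ in (\ref{Z}).

Let $\Delta(a)=\prod_{j<l}(a_j-a_l)$. At $\mu=0$, Jackson, \c Sener and
Verbaarschot \cite{JSV} found
\be
Z_\nu(x,0)=2^{N(N-1)/2}\prod_{j=0}^{N-1}j!\;
\frac{\det\,[x_j^{N-l}I_{\nu+N-l}(x_j)]}{\Delta(x^2)}\ .
\label{JSV}
\ee
They proved this for $\nu=0$ and conjectured it for other $\nu$, where it has
since been proved \cite{Bal,SW}. Their tool was an Itzykson-Zuber formula for
complex $(N+\nu)\times N$ matrices $R$ and $S$ with singular values $r_j$ and
$s_j$, which goes back to Berezin and Karpelevich \cite{BK}. With
$z_j=r_j^2/4$ and $y_j=s_j^2$, it is
\be
\int dU\,dW\,e^{\re\tr R^\dagger USW}
=\prod_{j=0}^{N-1}j!\,(j+\nu)!\;\frac{\det\,[\phi_{z_j}(y_l)]}{\Delta(z)\Delta(y)}\ ,
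\qquad
\phi_z(y)=\sum_{m\ge0}\frac{(zy)^m}{m!\,(m+\nu)!}\ .
\label{BK}
\ee
Note that $(rs/2)^\nu\phi_z(y)=I_\nu(rs)$.

Later work has left two restrictions in place. The first is the Dyson index.
For a general index $\beta$, the left side of (\ref{BK}) becomes the Bessel
function of the root system $B_N$, which is known as a series of Jack
polynomials \cite{BF}. Its counterpart for square Hermitian matrices has an
explicit recursion in $N$ \cite{OO}, and terminating expansions at $\beta=4$
\cite{BH}. In type $B_N$, a positive Laplace representation is known to exist
\cite{R99}. Explicit ones have been found for $N=2$ \cite{AD}, and, through
integrals over matrix balls, for $\beta=1,2,4$ and sufficiently large $\nu$
\cite{R07}. We know of no explicit positive representation which covers all
$N$, $\beta$ and $\nu$.

The second restriction is the chemical potential. The integral (\ref{Z}) was
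evaluated for two different values of the $\mu_j$ by Splittorff and
Verbaarschot \cite{SV}, and for unequal masses by Akemann, Fyodorov and
Vernizzi \cite{AFV}. For more values it is known to agree with a random matrix
model \cite{Ake}, but we know of no evaluation. Three values are needed as soon
as the baryon, isospin and strangeness chemical potentials are independent.

The purpose of this paper is to remove the first restriction and to reach
three values in the second. In both cases we strip one row and one column from
the matrix at a time. Section 2 gives the partition function for three
flavors, and then for any number (Theorem 1). Section 3 treats the
Itzykson-Zuber integral for arbitrary $\beta$ (Theorem 2). In section 4 we
return to complex matrices and extend (\ref{BK}) to a determinant containing
$N$ arbitrary functions (Theorem 3). Section 5 derives the partition function
from it and recovers (\ref{JSV}).

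\section{The partition function for three flavors and its extension to any
number of flavors}

Let the chemical potentials take three distinct complex values
$\mu_{(1)},\mu_{(2)},\mu_{(3)}$. They enter through
\be
c_1=-(\mu_{(1)}-\mu_{(2)})(\mu_{(1)}-\mu_{(3)})
\ee
and its cyclic permutations $c_2$ and $c_3$. For three flavors we shall find
\be
Z_\nu=e^{-c_1-c_2-c_3}\int_0^\infty d\xi\;e^{-\xi-x_2^2/4c_2}\,
I_\nu\Big(\frac{x_2\sqrt\xi}{\sqrt{c_2}}\Big)\,T\big(2\sqrt{c_2}\sqrt\xi\big)\ ,
\label{three}
\ee
where
\be
T(x)&=&4\int_0^1dt\int_0^1dy\;e^{c_1t+c_3y}\,I_\nu(x_1\sqrt t)\,I_\nu(x_3\sqrt y)\,
I_\nu(x\sqrt{t_<})\nonumber\\
&&\qquad\times\big[I_\nu(x)K_\nu(x\sqrt{t_>})-K_\nu(x)I_\nu(x\sqrt{t_>})\big]\ .
\label{T}
\ee
Here $t_<$ and $t_>$ are the smaller and the larger of $t$ and $y$. The
function $T$ is entire, and the sign of $\sqrt{c_2}$ does not matter.

The combination of $I_\nu$ and $K_\nu$ in (\ref{T}) is a Green function of the
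Bessel operator $y\del_y^2+(\nu+1)\del_y$, and this points to the general
result. Define
\be
(G_0g)(y)=y\int_0^1dt\int_0^1dv\;t^\nu g(tvy)\ ,\qquad
G_z=\sum_{m\ge0}z^mG_0^{m+1}\ .
\label{G}
\ee
On continuous functions on $[0,Y]$, and on analytic functions in $|y|\le Y$,
the norm of $G_0^m$ is at most $Y^m/m!^2$. So the series converges for all
$z$. The function $f=G_zg$ is the regular solution of
$yf''+(\nu+1)f'-zf=g$ with $f(0)=0$. By variation of constants, for $z=r^2/4$,
\be
(G_zg)(y)=2\int_0^ydt\,\Big(\frac ty\Big)^{\nu/2}
\big[I_\nu(r\sqrt y)K_\nu(r\sqrt t)-K_\nu(r\sqrt y)I_\nu(r\sqrt t)\big]\,g(t)\ .
\label{Gker}
\ee
Given functions $w_1,\dots,w_N$, which act by multiplication, put
\be
f_j=w_N\,G_{z_N}\,w_{N-1}\,G_{z_{N-1}}\cdots\,w_{j+1}\,G_{z_{j+1}}\,w_j\,\phi_{z_j}\ ,
\qquad j=1,\dots,N,
\label{fj}
\ee
so that $f_N=w_N\phi_{z_N}$. For entire $w_j$, put also
\be
A(z)=\prod_{j=0}^{N-1}j!\ \det_{1\le j,l\le N}\big[f_j^{(N-l)}(1)\big]\ .
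\label{A}
\ee

\medskip\noindent{\bf Theorem 1.} {\em Divide the flavors into consecutive
nonempty groups ${\cal I}_1,{\cal I}_2,{\cal I}_3$ of sizes $n_1,n_2,n_3$, with
distinct complex chemical potentials $\mu_{(1)},\mu_{(2)},\mu_{(3)}$. Let
$z_j=x_j^2/4$. Take $w_{n_1}=e^{c_1(y-1)}$, $w_{n_1+n_2}=e^{c_3(y-1)}$, and
all other $w_j=1$. Then, for every integer $\nu\ge0$,
\be
Z_\nu(x,\mu)=\frac{\prod_{j}(x_j/2)^\nu}{\Delta(z_{{\cal I}_2})}
\int_{\xi_i>0}\ \prod_{i\in{\cal I}_2}
\Big[d\xi_i\,\xi_i^\nu\,e^{-\xi_i-c_2-z_i/c_2}\,\phi_{z_i}\Big(\frac{\xi_i}{c_2}\Big)\Big]
\,\Delta(c_2\xi)\,A(\zeta)\ ,
\label{main}
\ee
where $\zeta_i=c_2\xi_i$ for $i\in{\cal I}_2$ and $\zeta_j=z_j$ otherwise.
Equal masses within ${\cal I}_2$ are reached as a limit.}
\medskip

The groups may be listed in any order, so ${\cal I}_2$ can be taken to be the
smallest. If one of the three values belongs to a single flavor, only one
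integration remains outside the determinant, however large $N$ is. The proof
is given in section 5.

\section{The Itzykson-Zuber integral for rectangular matrices at arbitrary
Dyson index}

In this section $\beta>0$ and $\nu>-1$ are real. We use the independent
positive parameters
\be
k=\beta/2\ ,\qquad \kappa=k(\nu+1)\ .
\ee
For $z$ and $y$ with $n$ components, define
\be
\B_n(z,y)=\sum_\lambda\frac{C_\lambda(z)\,C_\lambda(y)}
{|\lambda|!\;C_\lambda(1,\dots,1)\,\prod_{i=1}^n(\kappa+(n-i)k)_{\lambda_i}}\ .
\label{Bdef}
\ee
The $C_\lambda$ are the Jack polynomials of parameter $1/k$, normalized by
$\sum_{|\lambda|=m}C_\lambda(y)=(\tr y)^m$, where $\tr y=\sum y_i$. In
particular $\B_1(z,y)={}_0F_1(\kappa;zy)$. We write $z=r^2/4$ and $y=s^2$ as
before, and use the following known facts.

\medskip\noindent(i) $\B_n$ is entire. Its Taylor coefficients are nonnegative
rational functions of $(k,\kappa)$, without poles for $k,\kappa>0$.

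\smallskip\noindent(ii) For $\beta=1,2,4$ and integer $\nu\ge0$, $\B_N$ is the
left side of (\ref{BK}) for real, complex and quaternion matrices, with $U$
and $W$ orthogonal, unitary and symplectic \cite{R07}.

\smallskip\noindent(iii) For $\kappa\ge1/2$, $\B_n$ is the Bessel function of
type $B_n$ with multiplicities $\kappa-1/2$ and $k$ \cite{BF,R07}. It satisfies
$D_n\B_n=(\tr z)\,\B_n$, where
\be
D_n=\sum_{i=1}^n\Big(y_i\del_i^2+\kappa\del_i
+2k\sum_{j\ne i}\frac{y_i}{y_i-y_j}\,\del_i\Big)\ .
\ee
If $r$ and $s$ are nonnegative and arranged in decreasing order, then
$\B_n\le e^{r\cdot s}$ \cite{dJ}.

\smallskip\noindent(iv) For $\kappa\ge1/2$, the heat kernel of $D_n$ with
respect to the measure $dm_n=\prod y_i^{\kappa-1}\Delta(y)^{2k}dy$ on
$y_1>\cdots>y_n>0$ is \cite{BF,R98}
\be
p_\tau(y^0,y)={\rm const}\cdot\tau^{-n(\kappa+(n-1)k)}\,
e^{-(\tr y^0+\tr y)/\tau}\,\B_n(y^0,y/\tau^2)\ .
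\label{heat}
\ee

We now describe one step of the recursion. Given $y_1>\cdots>y_n>0$, choose
$u_1,\dots,u_{n-1}$ with $y_j>u_j>y_{j+1}$ according to the Dixon-Anderson
probability density \cite{And}
\be
\frac{\Gamma(nk)}{\Gamma(k)^n}\,
\frac{\Delta(u_1,\dots,u_{n-1})}{\Delta(y)^{2k-1}}
\prod_{i=1}^n\prod_{j=1}^{n-1}|y_i-u_j|^{k-1}\ .
\label{DA}
\ee
Set $u_n=0$, $\kappa_1=\cdots=\kappa_{n-1}=k$ and $\kappa_n=\kappa$.
Independently of $u$, choose positive $b_1,\dots,b_n$ with sum one according
to the Dirichlet density $\Gamma(\sum\kappa_j)\prod b_j^{\kappa_j-1}/\Gamma(\kappa_j)$.
Define $a_1,\dots,a_n$ and $t_1>\cdots>t_{n-1}$ by
\be
\frac{\prod_{i=1}^n(x-y_i)}{\prod_{j=1}^n(x-u_j)}=1-\sum_{j=1}^n\frac{a_j}{x-u_j}\ ,
\qquad
\frac{\prod_{i=1}^{n-1}(x-t_i)}{\prod_{j=1}^n(x-u_j)}=\sum_{j=1}^n\frac{b_j}{x-u_j}\ .
\label{ab}
\ee
Then $a_j>0$ and $u_j>t_j>u_{j+1}$, and taking residues gives
\be
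a_jb_j=-\frac{\prod_i(u_j-y_i)\prod_i(u_j-t_i)}{\prod_{l\ne j}(u_j-u_l)^2}\ .
\ee
The $t_i$ may replace the $b_j$ as integration variables, with
$db=\Delta(t)\,dt/\Delta(u_1,\dots,u_n)$. We write ${\bf E}$ for the average
over $u$ and $b$.

\medskip\noindent{\bf Theorem 2.} {\em For all $k,\kappa>0$, $n\ge2$, complex
$z$ and $y_1>\cdots>y_n>0$,
\be
\B_n(z,y)={\bf E}\Big[\,\prod_{j=1}^n{}_0F_1(\kappa_j;\,z_na_jb_j)\ 
\B_{n-1}\big((z_1,\dots,z_{n-1}),t\big)\Big]\ .
\label{rec}
\ee}

Iteration expresses $\B_N$ as an $N(N-1)$-fold integral, whose integrand is
positive for $z\ge0$. For $\beta=1,2,4$ and integer $\nu$, the formula
describes the removal of a column and then a row. For other parameters there
is in general no matrix, and we use the diffusion equation instead. The case
$z_n=0$ is an intertwining relation of the kind studied in \cite{Ass}. The
operator in step 1 is a rectangular version of the two-level diffusion of
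\cite{ANvM}.

\medskip\noindent{\em Step 1: two differential identities.} Regard $u$, $a$ and
$b$ as independent variables. Then (\ref{ab}) defines $y(u,a)$ and $t(u,b)$.
Let $D'$ and $dm'$ be $D_{n-1}$ and $dm_{n-1}$ in the variables $u$, with
$\kappa$ replaced by $\kappa+k$. With $\del_j=\del/\del a_j$, put
\be
\omega(a)=\prod_ja_j^{\kappa_j-1}\ ,\qquad
\ell_j=a_j\del_j^2+\kappa_j\del_j\ ,\qquad
\theta_j=a_j\del_j\ ,\nonumber
\ee
\be
J^a_{ij}=\frac1\omega(\del_i-\del_j)\,\omega\,a_ia_j\,(\del_i-\del_j)
=a_j\ell_i+a_i\ell_j-2\theta_i\theta_j-\kappa_i\theta_j-\kappa_j\theta_i\ ,
\label{J}
\ee
\be
L^a=D'+\sum_{1\le i<j\le n}\gamma_{ij}J^a_{ij}\ ,\qquad
\gamma_{ij}=\frac{u_i+u_j}{(u_i-u_j)^2}\ .
\ee
Define $J^b_{ij}$ and $L^b$ in the same way. They are tangent to the simplex
$\sum b_j=1$. We claim that, for smooth symmetric $g$ and $f$,
\be
\Big(L^a+\sum_j\ell_j\Big)\,g(y(u,a))=(D_ng)(y)\ ,\qquad
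L^b\,f(t(u,b))=(D_{n-1}f)(t)\ .
\label{two}
\ee

At a fixed point, and for fixed $g$ and $f$, both sides of each identity are
affine in $(k,\kappa)$. It is therefore enough to check the three
non-collinear values $(1/2,1/2)$, $(1/2,1)$ and $(1,1)$. These belong to real
matrices with $\nu=0,1$ and to complex matrices with $\nu=0$.

Write such an $(n+\nu)\times n$ matrix as $X=(Y,v)$, with $v$ its last column.
Let $u_1,\dots,u_{n-1}$ and $u_n=0$ be the eigenvalues of $H=YY^\dagger$; the
last has multiplicity $\nu+1$. Let $v_j$ be the component of $v$ in the $j$-th
eigenspace, and let $a_j=\|v_j\|^2$. Since $XX^\dagger=H+vv^\dagger$, the
squared singular values of $X$ are $y(u,a)$. If $v$ is a unit vector and we
write $b$ for $a$, then $t(u,b)$ are the squared singular values of the
$(n-1+\nu)\times(n-1)$ matrix obtained by projecting $Y$ onto $v^\perp$.

The radial parts of a quarter of the flat Laplacian for these two sizes are
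$D_n$ and $D_{n-1}$. So (\ref{two}) follows once we know that a quarter of the
Laplacians in $v$ and in $Y$ act on functions $h(u,a)$ as $\sum\ell_j$ and
$L^a$. The statement for $v$ is the radial Laplacian in each eigenspace. For
$Y$, choose bases in which $Y$ is diagonal. First order perturbation theory
gives
\be
\delta u_i=2\sqrt{u_i}\,\re\delta Y_{ii}\ ,\qquad
\delta a_i=\sum_{j\ne i}\frac{2\,\re v_i^\dagger\,\delta H_{ij}\,v_j}{u_i-u_j}\ ,\qquad
\delta H_{ij}=\sqrt{u_j}\,\delta Y_{ij}+\sqrt{u_i}\,\delta Y_{ji}^\dagger\ .\nonumber
\ee
Hence
\be
\frac14|\nabla_Yh|^2=\sum_{i<n}u_i\Big(\frac{\del h}{\del u_i}\Big)^2
+\sum_{i<j}\gamma_{ij}\,a_ia_j\,(\del_ih-\del_jh)^2\ .
\ee
The image of the flat measure on $(Y,v)$ is a multiple of
$dm'(u)\,\omega(a)\,da$. The operator which belongs to this quadratic form and
this measure is $L^a$. This proves (\ref{two}).

\medskip\noindent{\em Step 2: the right side of (\ref{rec}) is an
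eigenfunction.} Until step 4 we assume $k,\kappa\ge2$ and $z\ge0$. Call the
right side $F(y)$, and put
\be
\Pi(a,b)=\prod_j{}_0F_1(\kappa_j;z_na_jb_j)\ ,\qquad
f=\B_{n-1}((z_1,\dots,z_{n-1}),\,\cdot\,)\ .\nonumber
\ee
We have $\ell_j\Pi=z_nb_j\Pi$, and $\theta_j$ acts on $\Pi$ in the same way in
$a$ and in $b$. The second form of (\ref{J}) then gives
\be
\sum_j\ell_j\Pi=z_n\Pi\ ,\qquad J^a_{ij}\Pi=J^b_{ij}\Pi\ .
\label{Pi}
\ee

At fixed $u$ we have $\del a_j/\del y_i=a_j/(y_i-u_j)$. By Cauchy's determinant,
$da=\Delta(y)\,dy/\Delta(u_1,\dots,u_n)$. Inserting the residues $a_j$ from
(\ref{ab}), one finds that $dm'(u)\,\omega(a)\,da$ is a constant times the
product of $dm_n(y)$ and the density (\ref{DA}). Therefore
\be
\int g\,F\,dm_n={\rm const}\int dm'(u)\,\omega(a)\,da\ \omega(b)\,db\ \,
g(y(u,a))\,\Pi(a,b)\,f(t(u,b))\ .
\label{pair}
\ee

Take $g=p_\tau(y^0,\cdot)$, and write (\ref{pair}) with $D_ng$ in place of $g$.
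By (\ref{two}) and an integration by parts in $u$ and $a$, the operator
$L^a+\sum\ell_j$ moves onto $\Pi f$. Since $\Pi$ does not depend on $u$, and
$f$ does not depend on $a$, (\ref{Pi}) shows that the result is
\be
\Pi\,D'f+z_n\Pi f+f\sum_{i<j}\gamma_{ij}J^b_{ij}\Pi\ .\nonumber
\ee
As $g$ does not depend on $b$, we may integrate the last term by parts in $b$.
This leaves $\Pi\,(L^b+z_n)f$, which is $(\tr z)\,\Pi f$ by (\ref{two}) and
(iii).

These integrations by parts are legitimate. The functions $g$ and $f$ are
entire and symmetric, so they are entire in the coefficients of
$\prod(x-y_i)$ and $\prod(x-t_i)$, which are polynomials in $u,a,b$. By (i),
(iii) and Cauchy's estimates, $\Pi$, $f$, the factor $\B_n$ in $g$, and their
derivatives grow at most like $\exp(C\sqrt{\tr u+\tr a})$. On the other hand,
$g$ contains the factor $e^{-(\tr u+\tr a)/\tau}$. For $k,\kappa\ge2$ the
weights make every $\gamma_{ij}$ integrable and remove all boundary terms.

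We conclude that the $\tau$-derivative of $\int p_\tau F\,dm_n$ is $\tr z$
times this integral. The function $F$ is continuous at points with distinct
positive coordinates, and it tends to $1$ as $y\to0$. Letting $\tau\to0$, we
obtain at such points $y^0$, and at $y^0=0$ with $F(0)=1$,
\be
F(y^0)=e^{-\tau\,\tr z}\int p_\tau(y^0,y)\,F(y)\,dm_n(y)\ ,\qquad\tau>0.
\label{mean}
\ee

\medskip\noindent{\em Step 3: identification of the eigenfunction.} Let
$r^\downarrow$ be $r$ in decreasing order. We first show that
\be
0<F(y)\le e^{r^\downarrow\cdot s}\ .
\label{growth}
\ee
Given $u,a,b$, take the real $n\times n$ matrix $(Y,v)$ with
$Y_{ij}=\sqrt{u_j}\,\delta_{ij}$ and $v_j=\sqrt{a_j}$. Multiply it on the left
by an orthogonal matrix whose last row is $(\sqrt{b_j})$. The resulting matrix
$X$ has singular values $s_i$ and last diagonal entry $\sum\sqrt{a_jb_j}$. Its
upper left $(n-1)\times(n-1)$ corner has singular values $\sqrt{t_i}$. Rotate
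this corner to diagonal form, with its entries ordered like
$r_1,\dots,r_{n-1}$. The bound in (iii), applied to $f$ and to each factor of
$\Pi$, gives $\Pi f\le\exp\sum_ir_iX_{ii}$. Von Neumann's trace inequality now
gives (\ref{growth}).

By (\ref{mean}) at $y^0=0$, the measure
$dP_\tau=e^{-\tau\,\tr z}p_\tau(0,y)F(y)\,dm_n$ has total mass one. By
(\ref{growth}), its density in the variables $s$ is at most
\be
\exp\big(-|s-\tau r^\downarrow/2|^2/\tau\big)\nonumber
\ee
times powers of $\tau$ and $|s|$. So, as $\tau\to\infty$, $s/\tau$ concentrates
at $r^\downarrow/2$ with Gaussian tails. Equations (\ref{heat}) and
(\ref{mean}) give
\be
F(y^0)=e^{-\tr y^0/\tau}\int\B_n(y^0,y/\tau^2)\,dP_\tau(y)\ .
\ee
The integrand is at most $e^{C|s|/\tau}$, so the right side tends to
$\B_n(y^0,z)=\B_n(z,y^0)$. This proves (\ref{rec}) for $k,\kappa\ge2$ and
$z\ge0$.

\medskip\noindent{\em Step 4: all parameters.} Fix $y$ and compare the
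coefficients of one monomial in $z$. On the left, the coefficient is rational
in $(k,\kappa)$. On the right, it is a finite sum of rational functions times
averages of bounded functions which do not depend on $(k,\kappa)$. These
averages are analytic for $\re k>0$, $\re\kappa>0$. Hence the coefficients
agree for all $k,\kappa>0$. They are nonnegative and $\B_n$ is entire, so the
series can be summed for all $z$. This completes the proof of Theorem 2.

\medskip
For $k,\kappa\ge1/2$, Poisson's integral gives
${}_0F_1(\kappa_j;x^2/4)={\bf E}\,e^{x\epsilon_j}$. Here $\epsilon_j$ has
density proportional to $(1-\epsilon^2)^{\kappa_j-3/2}$ on $(-1,1)$, or is a
random sign if $\kappa_j=1/2$. In this range the iterated recursion becomes
\be
\B_N(r^2/4,s^2)={\bf E}\exp\sum_{n=1}^Nr_n\sum_{j=1}^n
\epsilon^{(n)}_j\sqrt{a^{(n)}_jb^{(n)}_j}\ .
\ee
The superscript labels the step, the $\epsilon$'s are independent of each
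other and of the remaining variables, and $a_1^{(1)}b_1^{(1)}$ is the last
remaining value of $t$. This makes explicit, for every $N$, the positive
Laplace representation whose existence follows from \cite{R99}.

\section{The Itzykson-Zuber integral for complex matrices with weights on the
corners}

We return to $\beta=2$ and integer $\nu\ge0$, and treat two cases together.
In the {\em rectangular\/} case, a matrix of size $n$ means an
$(n+\nu)\times n$ matrix. In the {\em square\/} case it means an $n\times n$
matrix. We put
\be
\begin{array}{llll}
\mbox{rectangular:}&\chi=1,&e(X)=1,&{\cal C}_n=\prod_{j=0}^{n-1}j!\,(j+\nu)!\,,\\[4pt]
\mbox{square:}&\chi=\det(UW)^\nu,&e(X)=(\det\bar X)^\nu,&
{\cal C}_n=\prod_{j=0}^{n-1}j!^2\,\prod_{j=1}^n(r_j/2)^\nu.
\end{array}\nonumber
\ee
For $X$ of size $n$, with squared singular values $y_l$, define
\be
\langle h\rangle(X)=\int dU\,dW\,\chi\,h(UXW)\ ,\qquad
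\Psi[g_1,\dots,g_n](X)=e(X)\,\frac{\det\,[g_j(y_l)]}{\Delta(y)}\ .
\ee
Let $X^{(j)}$ be the upper left corner of size $j$, and let $X_j$ be the lower
right entry of that corner. In both cases
\be
\big\langle e^{\re\sum_jr_jX_j}\big\rangle
={\cal C}_n\,\Psi[\phi_{z_1},\dots,\phi_{z_n}]/\Delta(z)\ .
\label{known}
\ee
This is (\ref{BK}) in the rectangular case, and eq.\ (27) of Schlittgen and
Wettig \cite{SW} in the square case.

\medskip\noindent{\bf Theorem 3.} {\em Let $w_1,\dots,w_N$ be continuous
functions on $[0,\infty)$, let $r_j\ge0$ and $z_j=r_j^2/4$, and define $f_j$ by
(\ref{fj}). In both cases, for matrices of size $N$ with distinct singular
values,
\be
\Big\langle e^{\re\sum_jr_jX_j}\prod_{j=1}^N\det w_j\big(X^{(j)\dagger}X^{(j)}\big)\Big\rangle
={\cal C}_N\,\Psi[f_1,\dots,f_N]\ .
\label{weights}
\ee
If the $w_j$ are entire, the identity extends by continuity to all matrices.}
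\medskip

For Hermitian matrices, formulas of this kind follow from the Gelfand-Tsetlin
integration of \cite{Sha}. For $r=0$, the way in which truncation acts on
determinants was found in \cite{KKS}. The new point is that every step can
carry its own source $r_j$.

We first show that, for entire functions $g_1,\dots,g_{n-1}$,
\be
\Big\langle e^{\re r_nX_n}\,\Psi[g_1,\dots,g_{n-1}](X^{(n-1)})\Big\rangle
=\frac{{\cal C}_n}{{\cal C}_{n-1}}\,
\Psi[G_{z_n}g_1,\dots,G_{z_n}g_{n-1},\phi_{z_n}]\ .
\label{step}
\ee
The ratio ${\cal C}_n/{\cal C}_{n-1}$ depends on $r_n$ but not on the other
$r_j$. We use the following observation. Rotations of the rows and columns of
$X^{(n-1)}$ leave $X_n$ unchanged and can be absorbed in $U$ and $W$. So, inside
an average of size $n$ with the factor $e^{\re r_nX_n}$, any function of
$X^{(n-1)}$ may be replaced by its own average of size $n-1$.

Take $g_j=\phi_{z_j}$, with $z_1,\dots,z_{n-1}$ positive, distinct and
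different from $z_n$. By the observation, and by (\ref{known}) for sizes $n-1$
and $n$, the left side of (\ref{step}) equals
\be
\frac{{\cal C}_n}{{\cal C}_{n-1}}\,
\frac{\Psi[\phi_{z_1},\dots,\phi_{z_n}]}{\prod_{j<n}(z_j-z_n)}\ .\nonumber
\ee
The differential equation and the initial value show that
\be
G_{z_n}\phi_{z_j}=\frac{\phi_{z_j}-\phi_{z_n}}{z_j-z_n}\ .
\label{divided}
\ee
Subtracting the last row of the determinant from the others therefore gives
the right side of (\ref{step}). Both sides are entire in $z_1,\dots,z_{n-1}$.
Comparing Taylor coefficients proves (\ref{step}) when the $g_j$ are monomials.
Both sides are multilinear and continuous under locally uniform convergence,
so (\ref{step}) holds for all entire $g_j$.

For entire weights, (\ref{weights}) now follows by induction on $N$. The case
$N=1$ is (\ref{known}). In the inductive step, the factor containing $w_N$ is
constant under the average, and it multiplies each function in $\Psi$ by
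$w_N$. The remaining factors, apart from $e^{\re r_NX_N}$, depend only on
$X^{(N-1)}$. We replace them by their average of size $N-1$, use the inductive
hypothesis, and apply (\ref{step}). Finally, at distinct $y_l$, both sides of
(\ref{weights}) are continuous in each $w_j$ in the maximum norm on
$[0,\max y_l]$. Polynomial approximation gives the result for continuous
weights.

\section{The finite volume partition function for different masses and
chemical potentials}

Take the square case of Theorem 3 at $X={\bf 1}$, with entire weights and
$r_j=x_j$. As all $y_l\to1$, the ratio $\det[f_j(y_l)]/\Delta(y)$ tends to
$\det[f_j^{(N-l)}(1)]/\prod_{j=0}^{N-1}j!$. Hence
\be
\int dU\,(\det U)^\nu\,e^{\re\sum x_jU_{jj}}
\prod_{j=1}^N\det w_j\big(U^{(j)\dagger}U^{(j)}\big)
=\prod_{j=1}^N(x_j/2)^\nu\,A(z)\ .
\label{chain}
\ee

Next we bring the chemical potentials into this form. Let $U_{[\alpha\gamma]}$
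be the block with rows in ${\cal I}_\alpha$ and columns in ${\cal I}_\gamma$,
and let $\|\cdot\|^2$ be the sum of the squared moduli of the entries. For
$\alpha\ne\gamma$ we have
$(\mu_{(\alpha)}-\mu_{(\gamma)})^2=-c_\alpha-c_\gamma$. Unitarity gives
\be
\sum_{\gamma\ne\alpha}\big(\|U_{[\alpha\gamma]}\|^2+\|U_{[\gamma\alpha]}\|^2\big)
=2\big(n_\alpha-\|U_{[\alpha\alpha]}\|^2\big)\ ,\nonumber
\ee
and also $\|U_{[33]}\|^2-n_3=\|U^{(n_1+n_2)}\|^2-n_1-n_2$. Therefore
\be
\frac12\sum_{i,j}(\mu_i-\mu_j)^2|U_{ij}|^2
&=&c_1\big(\|U^{(n_1)}\|^2-n_1\big)+c_3\big(\|U^{(n_1+n_2)}\|^2-n_1-n_2\big)\nonumber\\
&&+\ c_2\big(\|U_{[22]}\|^2-n_2\big)\ .
\label{split}
\ee
The first two terms are the corner weights of Theorem 1. It remains to include
the last.

Let $Z^{(c)}$ be the left side of (\ref{chain}) with these two weights and with
an extra factor $\exp(c\|U_{[22]}\|^2)$. Let $\Omega(U)$ be its integrand
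without this factor and without the masses of ${\cal I}_2$. If $U$ is multiplied
on the left and on the right by unitary matrices acting in ${\cal I}_2$, then
$\Omega$ changes only by the $\nu$-th power of their determinants. Averaging
over these matrices with (\ref{known}) gives
\be
\frac{\Delta(z_{{\cal I}_2})\,Z^{(c)}}{\prod_{i\in{\cal I}_2}(x_i/2)^\nu}
=\prod_{j=0}^{n_2-1}j!^2\int dU\,\Omega(U)\,(\det\bar U_{[22]})^\nu\,
\frac{\det\,[e^{cy_l}\phi_{z_i}(y_l)]}{\Delta(y)}\ .
\label{block}
\ee
Here $y_l\in[0,1]$ are the squared singular values of $U_{[22]}$. For every
complex $c\ne0$, Weber's second exponential integral reads
\be
e^{cy}\phi_z(y)=\int_0^\infty d\xi\;\xi^\nu e^{-\xi-z/c}\,\phi_z(\xi/c)\,\phi_{c\xi}(y)\ .
\ee
Apply it to each row of the determinant in (\ref{block}). The ratio
$\det[\phi_{c\xi_i}(y_l)]/\Delta(y)$ is bounded by
$C\exp(C\sum\sqrt{\xi_i})$, uniformly in $y$, so the integrations can be
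exchanged. The inner integral is then the right side of (\ref{block}) at $c=0$,
with $z_i$ replaced by $c\xi_i$. By (\ref{chain}) and analyticity in the $z_i$,
it equals $\Delta(c\xi)A(\zeta)\prod_{j\notin{\cal I}_2}(x_j/2)^\nu$. Since
$Z_\nu=e^{-c_2n_2}Z^{(c_2)}$ by (\ref{split}), Theorem 1 follows.

\medskip
To obtain (\ref{three}), take $N=3$. Put $h_1=w_2G_{z_2}w_1\phi_{z_1}$,
$h_2=w_2\phi_{z_2}$ and $h_3=0$, so that
$yf_j''+(\nu+1)f_j'-z_3f_j=h_j$. In (\ref{A}) the column $f_j''(1)$ may thus be
replaced by $h_j(1)$. The same equation gives
\be
f_j'(1)f_3(1)-f_j(1)f_3'(1)=\int_0^1dy\,y^\nu\phi_{z_3}(y)\,h_j(y)\ .\nonumber
\ee
Expanding along the first column, we find
\be
A=2\int_0^1dy\,y^\nu\phi_{z_3}(y)\,\big[h_1(1)h_2(y)-h_2(1)h_1(y)\big]\ .
\ee
With (\ref{Gker}) this becomes $\prod_j(x_j/2)^\nu A=e^{-c_1-c_3}T(x_2)$, and
(\ref{main}) becomes (\ref{three}).

We finish with the known cases. For two values of the chemical potential, only
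the single weight $w_{n_1}=\exp[(\mu_{(1)}-\mu_{(2)})^2(1-y)]$ is needed. Then
(\ref{chain}) evaluates the integral of \cite{SV,AFV} as one determinant. If
all weights are $1$, then by (\ref{divided}) $f_j$ is the divided difference of
$\phi_z$ at $z_j,\dots,z_N$. Row operations give
\be
A(z)=\prod_{j=0}^{N-1}j!\ \frac{\det\,[\phi_{z_j}^{(N-l)}(1)]}{\Delta(z)}\ .
\ee
Since $(x/2)^\nu\phi_z^{(m)}(1)=(x/2)^mI_{\nu+m}(x)$, this is (\ref{JSV}). The
same row operations reduce the rectangular case of Theorem 3 to (\ref{BK}).

\section{Conclusions}

The Itzykson-Zuber integral for rectangular matrices obeys an explicit
recursion with a positive kernel for every $\beta>0$ and $\nu>-1$. For complex
matrices, removing rows and columns preserves determinants, even when each
corner carries its own weight. This gave the finite volume partition function
for arbitrary masses and topological charge with three chemical potentials.

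Two limitations remain. For general $\beta$ our result is an iterated integral,
and we do not claim that it reduces to a determinant. Also, the method does
not reach four distinct chemical potentials. It handles blocks of flavors
which are nested or disjoint. For four flavors, couplings $d_{ij}$ built from
such blocks make two of the sums $d_{12}+d_{34}$, $d_{13}+d_{24}$ and
$d_{14}+d_{23}$ equal. For $d_{ij}=(\mu_i-\mu_j)^2$, however, the first two
sums differ by $2(\mu_1-\mu_4)(\mu_3-\mu_2)$, and likewise for the other pairs.
Four values thus require overlapping blocks, and we leave that case open.

\end{document}
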